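\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Polygon Law: Constant-Airspeed Flight of Aerial Carriers for Exact Suspended Manipulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
This work studies when carriers bound to a constant airspeed can take over a manipulation task planned for carriers that can hover. The load is rigid and hangs from taut massless cables of fixed length, with no three attachment points on a line. With six or more carriers, every smooth flight of finite duration that stays below the prescribed airspeeds and exerts a nonzero wrench is a uniform limit of flights at exactly those airspeeds, with exactly the same load motion. This holds for any cable lengths and any known smooth wind. It fails for every design with three to five carriers. The obstruction is a polygon law: for each twist of the load that the cables do not resist, certain weighted airspeeds must be the side lengths of a polygon. For five independent cables, a strict version of the law is sufficient along arbitrary flights below the prescribed airspeeds. For a load at rest in still air on four or five independent cables, the law is necessary, and in strict form sufficient, for holding the equilibrium by small loops within given airspeed bands of positive width. These results place no limit on the turn rate. For slowly varying horizontal missions of a drag-free load on long overhead cables, including the passage from near cruise speed to hover, six carriers can also meet any limits on turn radius and flight-path angle without crossing cables. Five can do so at a generic constant attitude.
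\end{abstract}

\section{Introduction}\label{sec:intro}
A team of multirotors can control the position and the attitude of a load hanging from cables, but only for a short time. Fixed-wing aircraft fly much longer. They cannot stop, however, and they are efficient only in a narrow range of airspeeds. Their use for lifting a point mass was analyzed in~\cite{williams}.

For a rigid load, Gabellieri and Franchi~\cite{three} proved that three non-stop carriers can keep the pose constant and that two cannot. Gabellieri, Shen, Paolucci, and Franchi~\cite{source}, whose paper is our starting point, treated every $n\ge3$ by letting internal forces oscillate along a Hamiltonian cycle. Their construction guarantees some positive minimum speed. They obtain a constant speed for a uniformly attached horizontal load, at those carriers where the cycle makes a right angle. Fixed-wing limits enter through a numerical planner whose feasibility is not characterized, and moving loads are handled quasi-statically.

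Later work has widened the setting. Van Goor et al.~\cite{vangoor} use all internal forces and show that almost every elliptic loop of them is non-stop. Franchi et al.~\cite{winch} obtain level flight with winches. Both papers consider a load at rest and do not prescribe the speeds. Girardello et al.~\cite{girardello} track moving loads with an online optimization that imposes a minimum speed, and they note that it may be infeasible. The inputs that make one tethered aircraft follow a given path are computed in~\cite{ifd}.

To our knowledge, the question behind this line of research remains open: \emph{which of the tasks that multirotors can perform remain possible when the airspeeds are prescribed?} We answer it as follows, for taut massless cables with no three attachment points on a line.

\begin{itemize}
\item \emph{Six carriers can reproduce every slower flight.} Any finite-time flight with nonzero cable wrench and airspeeds below the prescribed ones can be \emph{shadowed}. This means that the airspeeds become exactly the prescribed ones, the load motion is unchanged, and the carrier positions and cable forces change arbitrarily little (Theorem~\ref{thm:six}). The flight may be aggressive and may cross singular cable configurations. No design with three to five carriers has this property (Proposition~\ref{prop:sharp}).
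\item \emph{Five carriers can do so under a polygon inequality,} as long as their cables are independent (Theorem~\ref{thm:five}). With four, a flight that cannot be shadowed starts from every generic configuration (Proposition~\ref{prop:sharp}).
\item \emph{A polygon law decides hovering.} For four or five independent cables in still air, it tells, up to cases of equality, whether an equilibrium can be held by small loops within given airspeed bands. It also covers exactly constant airspeeds, generically so for four cables (Theorem~\ref{thm:hover}).
\item \emph{Turn and climb limits can be met} on slowly varying horizontal missions of a drag-free load with long overhead cables. This takes six carriers, or five at a generic constant attitude (Theorem~\ref{thm:wing}).
\end{itemize}

Several tools are classical. Reciprocal twists, and the fact that six independent cables can balance any small change of wrench, belong to the statics of parallel mechanisms~\cite{merlet}. Adding fast oscillations to a ``short'' solution is the idea of convex integration, due to Nash and Gromov~\cite{nash,gromov}; see~\cite{ghomi} for a recent use on curves. A polygon inequality also arises when constant-speed vehicles steer their centroid~\cite{sun}. The new ingredients are the analysis of the velocity constraints that a rigid load imposes, the passage through singular configurations, and the topological Lemma~\ref{lem:half}.

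Sec.~\ref{sec:model} gives the model and two problems, and Sec.~\ref{sec:method} proves the main results. Sec.~\ref{sec:algo} summarizes the construction, works out an example, and treats fixed-wing limits. Sec.~\ref{sec:concl} lists what remains open.

\section{Problem Statement}\label{sec:model}
\subsection{Kinematics}
A \emph{load motion} is a smooth curve $(p_L(t),R(t))\in\R^3\times SO(3)$ giving the position of the center of mass (CoM) and the attitude. Smooth always means $C^\infty$. There are $n\ge3$ cables. Cable $i$ has length $L_i>0$ and is attached at the point $b_i$ of the body frame, whose origin is the CoM.

\begin{assumption}\label{ass}
No three of the points $b_1,\dots,b_n$ lie on a line.
\end{assumption}

This assumption is in force throughout. Let $f_i\ne0$ be the force of cable $i$ on the load, \emph{in the body frame}. Its tension is $T_i=|f_i|$ and its direction is $q_i=f_i/T_i$. Carrier $i$ is at
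\begin{equation}\label{eq:kin}
p_i=a_i+L_iRq_i,\qquad a_i=p_L+Rb_i .
\end{equation}
In a known smooth wind field $W(p,t)$, its air velocity in the body frame is $v_i=R^\top(\dot p_i-W(p_i,t))$. Its \emph{airspeed} is $|v_i|$.

\subsection{Dynamics}
As in~\cite{source}, the cables have no mass and no drag. The load has mass $m_L$, positive definite inertia $J_L$, and body angular velocity $\omega_L$. Its equations of motion are
\begin{equation}\label{eq:dyn}
Gf:=\begin{bmatrix}\sum_if_i\\ \sum_ib_i\times f_i\end{bmatrix}
=\begin{bmatrix}m_LR^\top(\ddot p_L+ge_3)\\ J_L\dot\omega_L+\omega_L\times J_L\omega_L\end{bmatrix}=:w(t).
\end{equation}
A \emph{flight} of a load motion is a smooth solution $f(t)$ of~\eqref{eq:dyn} with all $f_i(t)\ne0$. It determines the carrier paths by~\eqref{eq:kin}. Our existence proofs use only that $a_i$, $R$, and $w$ are given smooth functions of time. A known aerodynamic wrench on the load may therefore be included in $w$ in Theorems~\ref{thm:five} and~\ref{thm:six}.

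Fix airspeeds $V_1,\dots,V_n>0$. A flight is \emph{short} if $|v_i(t)|<V_i$ for all $i$ and $t$. In a short flight the carriers may stop, as multirotors do.

\begin{problem}[Shadowing]\label{prob:shadow}
Let $f$ be a short flight on a compact interval $I$. Decide whether $f$ is a uniform limit of flights of the same load motion in which every carrier $i$ has airspeed exactly $V_i$ at all times. If so, we say that $f$ \emph{can be shadowed}.
\end{problem}

A close enough shadow inherits all strict bounds on tensions and clearances that $f$ satisfies.

\subsection{Statics}
An \emph{equilibrium} is a constant flight of a load at rest in still air.

\begin{problem}[Holding]\label{prob:hold}
Let $f$ be an equilibrium and let $0<V_i^-\le V_i^+$. Decide whether $f$ is a uniform limit on $[0,\infty)$ of flights of the load at rest whose airspeeds lie in the bands $[V_i^-,V_i^+]$. If so, we say that $f$ \emph{can be held}.
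\end{problem}

A \emph{twist} is a pair $X=(\upsilon,\omega)\in\R^6$. It gives the attachment point $b_i$ the velocity $X_i=\upsilon+\omega\times b_i$, and
\begin{equation}\label{eq:work}
\ip{X}{Gf}=\textstyle\sum_i\ip{X_i}{f_i}.
\end{equation}
A nonzero twist that vanishes at a point is a rotation about an axis through that point. Hence it vanishes at no more than two attachment points, and any three attachment points can balance any wrench.

The \emph{mobility space} of a configuration is
\[
\cM=\{X:\ip{X_i}{q_i}=0\text{ for all }i\},\qquad k=\dim\cM .
\]
It is the orthogonal complement of the span of the cable wrenches $(q_i,b_i\times q_i)$. The cables are \emph{independent} if these wrenches are, that is, if $k=6-n$. For $X\in\cM$ define the weights
\[
m_i(X)=T_i|X_i|/L_i .
\]

\section{Proposed Methodology}\label{sec:method}
Fix a reference flight $f$. Let the columns of $N$ be a basis of $\ker G$, whose dimension is $d=3n-6$, and let $N_i$ be the three rows that belong to cable $i$. Every flight of the same load motion has the form $f(t)+N\lambda(t)$. Its air velocities are
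\[
v_i(t,\lambda)+B_i(t,\lambda)\dot\lambda,\qquad B_i=\tfrac{L_i}{T_i}(I_3-q_iq_i^\top)N_i .
\]
Here $T_i$ and $q_i$ are evaluated at $f(t)+N\lambda$, and $v_i(t,\lambda)$ is the air velocity when $\lambda$ is kept constant. Problem~\ref{prob:shadow} asks for small solutions of $\Phi(t,\lambda,\dot\lambda)=0$, where
\[
\Phi_i(t,\lambda,u)=|v_i(t,\lambda)+B_i(t,\lambda)u|^2-V_i^2 .
\]
Put $J=\partial_u\Phi$ and define the manifold
\[
\cS(t)=\{u\in\R^d:\Phi(t,0,u)=0,\ J(t,0,u)\text{ is onto}\}.
\]
A subset of a vector space \emph{surrounds the origin} if $0$ is an interior point of its convex hull. We first study when $\cS(t)$ is connected and surrounds the origin, and then turn these two properties into flights.

\subsection{Velocities that internal forces can produce}
Let $B$ stack the maps $B_i$ at one configuration.

\begin{lemma}\label{lem:K}
The image of $B$ is the space $\cK$ of all $x=(x_1,\dots,x_n)$ with $x_i\perp q_i$ and
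\begin{equation}\label{eq:K}
\sum_i\frac{T_i}{L_i}\ip{X_i}{x_i}=0\quad\text{for all }X\in\cM .
\end{equation}
If the cables are independent, $B$ is injective.
\end{lemma}
\begin{proof}
Vectors $x_i\perp q_i$ form an element of the image if and only if there are scalars $\tau_i$ with $(T_ix_i/L_i+\tau_iq_i)_i\in\ker G$. This says that the wrench of the forces $T_ix_i/L_i$ lies in the span of the cable wrenches, which is $\cM^\perp$. By~\eqref{eq:work} this is~\eqref{eq:K}. Finally, $Bu=0$ means that $Nu=(\tau_iq_i)_i$, and independence then forces $\tau=0$.
\end{proof}

Consider an instant of a short flight at which $k=1$, and let $X$ span $\cM$. Put
\begin{gather*}
\rho_i=\sqrt{V_i^2-\ip{v_i}{q_i}^2},\qquad c_i=\rho_i\,m_i(X),\\
c_0=\textstyle\sum_i\frac{T_i}{L_i}\ip{X_i}{v_i}.
\end{gather*}
The \emph{polygon inequality} at that instant is
\begin{equation}\label{eq:poly}
c_i<|c_0|+\sum_{j\ge1,\ j\ne i}c_j\qquad(i=1,\dots,n).
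\end{equation}

\begin{lemma}\label{lem:S}
At an instant of a short flight with $k\le1$, the set $\cS(t)$ surrounds the origin. It is connected if $k=0$, or if $k=1$ and~\eqref{eq:poly} holds.
\end{lemma}
\begin{proof}
Let $v_i^\perp$ be the component of $v_i$ orthogonal to $q_i$. With $x=Bu$, the equations $\Phi=0$ describe the torus $|v_i^\perp+x_i|=\rho_i$. The map $J$ is onto exactly where $\cK$ meets this torus transversally. Since $B$ is linear and onto $\cK$, it suffices to prove both claims for the set of transversal intersection points, as a subset of $\cK$. Shortness means $|v_i^\perp|<\rho_i$. This settles the case $k=0$, where the set is the whole torus.

Let $k=1$. Write $v_i^\perp+x_i=\rho_i(z_i,\eta_i)$ in an orthonormal basis of $q_i^\perp$ whose first vector points along $X_i$, or in any orthonormal basis if $X_i=0$. Then $\cK$ is the hyperplane $\sum_{i\ge1}c_iz_i=c_0$, and the torus is $z_i^2+\eta_i^2=1$. An intersection point is transversal if and only if some $c_i\eta_i\ne0$. The origin $x=0$ is a point $(z^0,\eta^0)$ whose pairs $(z_i^0,\eta_i^0)$ all lie in the open unit disc.

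Every point $(z,\eta)$ of the hyperplane with all pairs in the open disc is a convex combination of the $2^n$ points $(z_i,\pm\sqrt{1-z_i^2})_i$. These are transversal because some $c_i>0$. This proves the first claim.

For each choice of signs, the intersection points with all $\eta_i$ nonzero and of those signs form a connected sheet. Indeed, they form a graph over the convex set $\{z\in(-1,1)^n:\sum c_iz_i=c_0\}$. Any transversal point is joined to a sheet by moving $z$ in a straight line toward $z^0$.

It remains to join two sheets that differ in the sign of one $\eta_i$. We have $|c_0|=|\sum c_jz_j^0|<\sum_{j\ge1}c_j$. Together with~\eqref{eq:poly}, this gives
\[
\bigl||c_0|-c_i\bigr|<\textstyle\sum_{j\ge1,\,j\ne i}c_j .
\]
So the hyperplane contains a point $z$ with $z_i=\pm1$ and $|z_j|<1$ for all $j\ne i$. Some $c_j$ with $j\ne i$ is positive, so the points above $z$ are transversal. The closures of the two sheets meet at one of them.
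\end{proof}

\subsection{From velocities to exact flights}
On the open set where $J$ is onto, let $J^\dagger$ be its pseudoinverse and let $P=I_d-J^\dagger J$. Consider the system with control $\psi\in\R^d$
\begin{equation}\label{eq:ctrl}
\dot\lambda=u,\qquad \dot u=P\psi-J^\dagger(\partial_t\Phi+\partial_\lambda\Phi\,u).
\end{equation}
The function $\Phi$ is constant along its solutions, whatever the control. Conversely, a curve $\lambda$ along which $\Phi=0$ and $J$ is onto solves~\eqref{eq:ctrl} with $\psi=\ddot\lambda$. A \emph{regular solution} is a smooth solution of~\eqref{eq:ctrl} with $\Phi\equiv0$.

The next lemma is a form of one-dimensional convex integration. We prove it because we need the end conditions and the infinite horizon.

\begin{lemma}\label{lem:ci}
Let $\delta>0$.

(a) Suppose that $\cS(t)$ is connected and surrounds the origin for all $t\in I=[t_0,t_1]$. Let $u_0\in\cS(t_0)$ and $u_1\in\cS(t_1)$. Then there is a regular solution on $I$ with $|\lambda|\le\delta$, $\lambda(t_0)=0$, $u(t_0)=u_0$, and $|u(t_1)-u_1|\le\delta$.

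(b) Suppose that $\Phi$ does not depend on $t$ and that a connected component of $\cS$ surrounds the origin. Then there is a regular solution on $[0,\infty)$ with $|\lambda|\le\delta$.
\end{lemma}
\begin{proof}
(a) Extend $\Phi$ smoothly a little beyond $I$. Use the fast time $\tau=t/\epsilon$, put $\lambda=\epsilon\xi$, and replace $\psi$ by $\psi/\epsilon$. Then~\eqref{eq:ctrl} becomes
\[
t'=\epsilon,\quad \xi'=u,\quad u'=P\psi-\epsilon J^\dagger(\partial_t\Phi+\partial_\lambda\Phi\,u),
\]
with coefficients evaluated at $(t,\epsilon\xi,u)$. This system is smooth in $\epsilon$, also at $\epsilon=0$.

\emph{The frozen system.} Let $\epsilon=0$, so that $t$ is constant. Choose finitely many points of $\cS(t)$ that surround the origin. Their nonnegative combinations fill $\R^d$. Any two points of $\cS(t)$ are joined by a smooth path $u(\tau)$ in $\cS(t)$, of duration at least $1$, that is constant near its ends and pauses at each chosen point. By lengthening the pauses we can give $\int u\,d\tau$ any value. The control $\psi=u'$ produces this path, because $Pu'=u'$. Hence any point of $\R^d\times\cS(t)$ can be steered to any other by a smooth control that vanishes near its ends.

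\emph{A finite library of controls.} By the implicit function theorem and compactness, there is a bounded, relatively open set $U\subset I\times\R^d$ with three properties. It contains $(t_0,u_0)$, it meets $\{t\}\times\cS(t)$ for every $t$, and $J(t,0,u)$ is onto on its closure $\overline U$. Define the compact sets
\[
Z_\epsilon=\{(t,\xi,u):(t,u)\in\overline U,\ |\xi|\le1,\ \Phi(t,\epsilon\xi,u)=0\}.
\]
For each point of $Z_0$, choose a control that steers the frozen system into the open set $\{|\xi|<1,\ (t,u)\in U\}$. By continuous dependence, the same control does so from all nearby states and for all small $\epsilon$, provided $t$ stays in $I$. Finitely many of these neighborhoods cover $Z_0$. By compactness they also cover $Z_\epsilon$ for small $\epsilon$.

Start from $(t_0,0,u_0)\in Z_\epsilon$ and apply a control whose neighborhood contains the current state. Since $\Phi$ is conserved, the state returns to $Z_\epsilon$, and we can repeat. The concatenated control is smooth. The library is finite, so $\xi$ is bounded independently of $\epsilon$ and $\lambda=O(\epsilon)$.

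\emph{The end condition.} Shrink $\delta$ so that $J(t_1,0,u)$ is onto for $|u-u_1|\le\delta$. In the same way, cover $Z_0\cap\{t=t_1\}$ by the neighborhoods of a second finite library, whose controls end within $\delta/2$ of $u_1$. Let $\tau_*$ be the longest duration in the two libraries. For small $\epsilon$, the new neighborhoods cover all points of $Z_\epsilon$ with $t_1-t\le2\epsilon\tau_*$.

Stop the repetition at the first junction at which less than $2\tau_*$ of fast time remains. At least $\tau_*$ remains then. Apply a control of the second library, followed by $\psi=0$. In this last stretch $u$ changes by $O(\epsilon)$.

(b) Omit $t$ and the last step. Take for $U$ a ball around a point of the component, so small that all zeros of $\Phi(0,\cdot)$ in $\overline U$ belong to that component. Each control lasts at least $1$, so the repetition covers $[0,\infty)$.
\end{proof}

Lemmas~\ref{lem:S} and~\ref{lem:ci}(a) give the first answer to Problem~\ref{prob:shadow}.

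\begin{theorem}\label{thm:five}
Let $f$ be a short flight on a compact interval. Suppose that $k\le1$ at all times, as is the case for five independent cables, and that~\eqref{eq:poly} holds whenever $k=1$. Then $f$ can be shadowed by regular solutions.
\end{theorem}

\subsection{Six or more carriers}
For $n\ge6$ we now remove all conditions on the cables. For a constant $\lambda$, let $M(t,\lambda)$ be the $n\times6$ matrix of the map
\[
X\mapsto\bigl(\ip{X_i}{f_i(t)+N_i\lambda}\bigr)_{i=1}^n .
\]
Its kernel is the mobility space of $f(t)+N\lambda$.

We use the parametric transversality theorem~\cite{gp}. It says that if $0$ is a regular value of a smooth map $(y,\lambda)\mapsto\Psi(y,\lambda)$, then it is a regular value of $\Psi(\cdot,\lambda)$ for almost every $\lambda$. In particular, $\Psi(\cdot,\lambda)$ has no zeros for almost every $\lambda$ if the target has larger dimension than the domain of $y$.

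\begin{lemma}\label{lem:gen}
Let $n\ge6$ and $w(t)\ne0$ on $I$. For almost every $\lambda$ the following holds. If $n\ge7$, then $M(t,\lambda)$ is injective for all $t\in I$. If $n=6$, then $\det M(\cdot,\lambda)$ has finitely many zeros, all simple and interior to $I$.
\end{lemma}
\begin{proof}
Call a nonzero twist \emph{exceptional} if all $b_i$ lie in a plane and all $X_i$ are normal to it. If such a twist lies in $\ker M$, at least two cable forces have zero normal component. Any two of the vectors $N_i\lambda$ can be prescribed, because three other attachment points can balance them. By transversality, for almost every $\lambda$ no two normal components vanish at the same time. So we may disregard exceptional twists.

Let $X\ne0$ be non-exceptional and let $E=\{i:X_i=0\}$. We claim that the map
\begin{equation}\label{eq:onto}
\lambda\mapsto\bigl(\ip{X_i}{N_i\lambda}\bigr)_{i\notin E}
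\end{equation}
has as its image all vectors with zero sum. The sum is zero by~\eqref{eq:work}. Suppose that $(\tau_i)_{i\notin E}$ is orthogonal to the image, and put $\tau_i=0$ on $E$. Then $(\tau_iX_i)_i$ lies in $(\ker G)^\perp=\operatorname{im}G^\top$. So there is a twist $Y$ with $Y_i=\tau_iX_i$ for all $i$. If $Y$ is a multiple of $X$, then $\tau$ is constant off $E$, as required.

Otherwise each $Y-\tau_iX$ is a nonzero rotation about an axis through $b_i$. By Assumption~\ref{ass}, no value occurs three times among the $\tau_i$, so there are at least three distinct values. The quadratic form $\ip{\upsilon}{\omega}$ vanishes on rotations. It thus vanishes on three lines of the plane $\operatorname{span}\{X,Y\}$, and hence on the whole plane. Take two rotations that span this plane. The polarized form vanishes on them, which means that their axes lie in a common plane $\Pi$. Every twist in their span moves the points of $\Pi$ normally to $\Pi$, and every rotation in the span has its axis in $\Pi$. So all $b_i$ lie in $\Pi$ and $X$ is exceptional, a contradiction. This proves the claim.

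The pairs $(t,X)$ with $X$ a non-exceptional unit twist and with a given set $E$ of size $1$ or $2$ form a manifold of dimension $3$ or $1$, respectively. By the claim, $\lambda$ controls $n-2\ge4$ or $n-3\ge3$ components of $MX$ freely. For almost every $\lambda$, no such twist ever lies in $\ker M$.

The remaining unit twists form an open subset $O$ of the sphere $S^5$. The map $(t,X,\lambda)\mapsto MX$ is a submersion at its zeros with $X\in O$, even for fixed $t$. Indeed, varying $\lambda$ gives all vectors with zero sum. The sum of the components is $\ip{X}{w}$. At a zero, the vector $w\ne0$ is therefore tangent to the sphere at $X$, and moving $X$ along it changes the sum.

So for almost every $\lambda$, zero is a regular value of $(t,X)\mapsto MX$ on $I\times O$ and on $\partial I\times O$. These manifolds have dimensions $6$ and $5$. For $n\ge7$ there are no zeros. For $n=6$ every zero has $t$ interior to $I$ and satisfies $\operatorname{im}M+\R\,\partial_tM\,X=\R^6$. Thus $M$ has rank $5$ and $\partial_tM\,X\notin\operatorname{im}M$, so $\det M$ has a simple zero. Simple zeros are isolated, and $I$ is compact.
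\end{proof}

For $n=6$ the singular instants cannot be removed in general, and~\eqref{eq:poly} may fail at them. The next proof crosses each of them in a single pass, during which no carrier has to turn around.

\begin{theorem}\label{thm:six}
Let $n\ge6$. Every short flight on a compact interval with $w(t)\ne0$ throughout can be shadowed by regular solutions.
\end{theorem}
\begin{proof}
Shortness is an open condition. After adding an arbitrarily small constant internal force, we may assume that the conclusion of Lemma~\ref{lem:gen} holds at $\lambda=0$. If $M(t,0)$ is always injective, Theorem~\ref{thm:five} applies. Otherwise $n=6$, and we put $D=\det M$. Fix $r>0$ such that the $r$-neighborhoods of the zeros of $D(\cdot,0)$ have disjoint closures inside $I$, and such that $\partial_tD\ne0$ on them for $|\lambda|\le r$.

\emph{Crossings.} Let $t_*$ be a zero, and choose the sign of $D$ so that $\partial_tD(t_*,0)>0$. Here $k=1$, so $\cS(t_*)$ surrounds the origin by Lemma~\ref{lem:S}. It therefore contains a point $u_*$ with $\partial_\lambda D(t_*,0)\,u_*\ge0$. Let $\lambda_*$ be the solution of~\eqref{eq:ctrl} with $\psi=0$ through $(t_*,0,u_*)$. The function $D(t,\lambda_*(t))$ has positive derivative at $t_*$. For small $h>0$ and $t_\pm=t_*\pm h$ we get $\lambda_*=O(h)$ on $[t_-,t_+]$ and
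\begin{equation}\label{eq:cross}
D(t_-,\lambda_*(t_-))<0<D(t_+,\lambda_*(t_+)).
\end{equation}
Call the states of this solution at $t_-$ and $t_+$ the entry and the exit of the crossing.

\emph{Gaps.} Let $t_*'$ be the next zero, with entry $(t_-',\lambda_-,u_-)$. Let $(t_+,\lambda_+,u_+)$ be any state with $\Phi=0$ close to the exit of the crossing at $t_*$. Choose a smooth function $\mu$ on $[t_+,t_-']$, of $C^1$ norm $O(h)$, that equals $\lambda_+$ for $t\le t_*+r$ and $\lambda_-$ for $t\ge t_*'-r$.

For small $h$ the flight $f+N\mu$ is short, and $D(t,\mu(t))\ne0$. On the two end pieces this follows from~\eqref{eq:cross} and the monotonicity of $D$ in $t$. In the middle it follows by continuity. So $f+N\mu$ has $k=0$ throughout, and Lemmas~\ref{lem:S} and~\ref{lem:ci}(a) apply with it as the reference. Since $\mu$ is constant near both ends, we obtain a regular solution of size $O(h)$ that starts at $(t_+,\lambda_+,u_+)$ and ends as close to the next entry as we wish. Continuing with $\psi=0$ brings it as close to the next exit as we wish. The intervals before the first crossing and after the last are treated in the same way.

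\emph{Smoothing.} After finitely many steps we have a solution of~\eqref{eq:ctrl} on $I$ with $\Phi\equiv0$, $\lambda=O(h)$, and a piecewise continuous control. Approximate the control in $L^1$ by smooth ones. By Gronwall's inequality the solutions converge uniformly, and they still have $\Phi\equiv0$. Since $h$ can be arbitrarily small, the theorem follows.
\end{proof}

\subsection{Necessity of the polygon law}
The \emph{polygon law} for the bands $[V_i^-,V_i^+]$ at a configuration is
\begin{equation}\label{eq:law}
V_i^-m_i(X)\le\sum_{j\ne i}V_j^+m_j(X)\quad\text{for all }i\text{ and }X\in\cM .
\end{equation}
It holds \emph{strictly} if all these inequalities are strict for $X\ne0$. If $k=1$, $v_i=0$, and $V_i^\pm=V_i$, the strict law is~\eqref{eq:poly}.

Our negative results rest on one linearization. Suppose that the cables of $f$ are independent at $t_0$, and that $f$ is a uniform limit of flights with uniformly bounded airspeeds. For small $h$, choose such a flight with $|\lambda|\le h^2$ on $[t_0,t_0+h]$. Since $B$ is injective, $\dot\lambda$ is bounded there independently of $h$. Put $x(t)=B(t_0,0)\dot\lambda(t)\in\cK$. On this interval, the air velocities $\tilde v_i$ of the chosen flight satisfy
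\begin{equation}\label{eq:lin}
\tilde v_i=v_i(t_0)+x_i+O(h),\qquad \frac1h\int_{t_0}^{t_0+h}x\,dt=O(h).
\end{equation}

\begin{lemma}\label{lem:nec}
Suppose that at the initial time of a flight the cables are independent and all air velocities vanish. If the flight is a uniform limit of flights of the same load motion with airspeeds in the bands, then~\eqref{eq:law} holds at that time.
\end{lemma}
\begin{proof}
We may assume $X_i\ne0$. Let $e$ be a unit vector orthogonal to $q_i$ and $X_i$. By~\eqref{eq:lin} and continuity, $\ip{e}{x_i}=O(h)$ at some instant. At that instant $|\ip{X_i}{x_i}|\ge V_i^-|X_i|-O(h)$, while $|\ip{X_j}{x_j}|\le V_j^+|X_j|+O(h)$ for all $j$. Insert these bounds in~\eqref{eq:K} and let $h\to0$.
\end{proof}

\begin{prop}\label{prop:sharp}
Let the air be still, and let the cable lengths and the airspeeds $V_i$ be arbitrary.

(a) If $n\le5$, there is a short flight with $w\ne0$ that cannot be shadowed.

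(b) If $n\le4$, such a flight starts from every set of cable forces for which the moments $(b_j-b_1)\times q_j$, $j\ge2$, are linearly independent.
\end{prop}
\begin{proof}
(a) Take $q_1,q_2,q_3$ normal to the plane of $b_1,b_2,b_3$. These three cables are independent and leave the translations along that plane free. Take $q_4$ and $q_5$, if present, parallel to the plane and orthogonal to each other. Each removes one translation, so the cables are independent.

Pick $X\in\cM\setminus\{0\}$ and $i$ with $X_i\ne0$. Choose $T_i$ so large that~\eqref{eq:law} fails for $V^\pm=V$. Keep $f$ constant and let the load move from rest according to~\eqref{eq:dyn}. All carriers start at rest, so the flight is short for some time. Independence gives $w\ne0$, and Lemma~\ref{lem:nec} applies.

(b) Taking moments about $b_1$ shows that the cables are independent, and that $\cK$ contains no nonzero vector $(x_1,0,\dots,0)$. Hence there is a constant $C$ with
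\[
|x_1|^2\le C\textstyle\sum_{j\ge2}|x_j|^2\quad\text{on }\cK .
\]
Choose $\kappa\in(0,1)$ with $C\kappa\sum_{j\ge2}V_j^2<V_1^2$. Let the load start from rest. Keep $f_1$ constant, and let the other forces turn so that $|v_j|^2=(1-\kappa)V_j^2$ initially. For some time this flight is short and has $w\ne0$.

If it could be shadowed, then by~\eqref{eq:lin} the mean of $|x_i|^2$ would be $V_i^2-|v_i(t_0)|^2+O(h)$. Up to $O(h)$, this is $V_1^2$ for $i=1$ and $\kappa V_i^2$ otherwise. For small $h$ this contradicts the choice of $\kappa$.
\end{proof}

The condition in (b) holds for almost all directions. Indeed, the moments range over at most three distinct planes, so they can be made independent, and the failure of independence is an algebraic condition.

\subsection{Sufficiency of the polygon law for a load at rest}
With four independent cables, the law contains one polygon for each direction of the plane $\cM$. A single motion has to respect all of them at once. The following lemma provides such a motion.

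\begin{lemma}[Half turn]\label{lem:half}
Let $A_1,\dots,A_n$ be real $2\times2$ matrices and let $0<r_i^-\le r_i^+$. Suppose that
\begin{equation}\label{eq:A}
r_i^-|A_i^\top\nu|<\sum_{j\ne i}r_j^+|A_j^\top\nu|
\end{equation}
for all $i$ and all unit vectors $\nu$. Then the set
\[
\Bigl\{x\in(\R^2)^n:\ \textstyle\sum_iA_ix_i=0,\ \ r_i^-\le|x_i|\le r_i^+\Bigr\}
\]
has a nonempty connected subset that is invariant under $x\mapsto-x$.
\end{lemma}
\begin{proof}
A bounded sequence of nonempty, compact, connected, symmetric sets has a subsequence that converges in the Hausdorff metric, and the limit has the same properties. Moreover,~\eqref{eq:A} is an open condition. So we may assume that all $A_i$ are invertible, and it suffices to find such a set, within the bounds on $|x_i|$, on which $|\sum A_ix_i|$ is arbitrarily small.

Put $\nu(\theta)=(\cos\theta,\sin\theta)$ and $y_i(\theta)=A_i^\top\nu(\theta)/|A_i^\top\nu(\theta)|$. Then $y_i(\theta+\pi)=-y_i(\theta)$ and $\ip{\nu(\theta)}{A_iy_i(\theta)}=|A_i^\top\nu(\theta)|$. For $(\phi,r)$ in the convex set $Q=\R^n\times\prod_i[r_i^-,r_i^+]$ define
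\[
x_i=r_i\,y_i(\theta+\phi_i),\qquad F(\theta,\phi,r)=\textstyle\sum_iA_ix_i .
\]

Define a loop $\Gamma$ in $Q$, starting at $(0,r^+)$, as follows. For $i=1,\dots,n$ in turn, lower $r_i$ to $r_i^-$, raise $\phi_i$ from $0$ to $2\pi$, and restore $r_i$ to $r_i^+$. In a final stage, lower all $\phi_i$ together from $2\pi$ to $0$.

In the first $n$ stages $\ip{\nu(\theta)}{F}>0$. While $\phi_i$ moves this is~\eqref{eq:A}, and while $r_i$ moves all terms are positive. In the final stage $\ip{\nu(\theta+\phi_1)}{F}>0$. So, for every $\theta$, the map $F$ does not vanish on $\Gamma$ and has winding number $-1$ along it.

Extend $\Gamma$ to a continuous map $\hat\Gamma$ from the closed disc $\Delta$ into $Q$. Let $H(\theta,z)$ be the vector $F(\theta,\hat\Gamma(z))$ rotated by the angle $-\theta$. Then $H$ has period $\pi$ in $\theta$. It is thus defined on the solid torus $(\R/\pi\mathbb Z)\times\Delta$, and it does not vanish on the boundary. Approximate it uniformly by a smooth map that has $0$ as a regular value. The zeros of this map form finitely many circles in the interior.

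For almost every $\theta$, the zeros in the disc $\{\theta\}\times\Delta$ are nondegenerate. Their number is odd, because the winding number is $-1$. Hence one circle goes around the solid torus an odd number of times. Its preimage in the double cover $(\R/2\pi\mathbb Z)\times\Delta$ is connected and invariant under $\theta\mapsto\theta+\pi$. The corresponding points $x$ form the required set.
\end{proof}

\begin{theorem}\label{thm:hover}
Let $f$ be an equilibrium with $n=4$ or $n=5$ independent cables.

(a) If $f$ can be held within the bands $[V_i^-,V_i^+]$, the polygon law~\eqref{eq:law} holds.

(b) If the law holds strictly and $V_i^-<V_i^+$ for all $i$, then $f$ can be held by periodic flights.

(c) Suppose that the law holds strictly with $V_i^-=V_i^+=V_i$. If $n=5$, then $f$ can be held at these exact airspeeds. If $n=4$ and no nonzero twist of $\cM$ vanishes at an attachment point, the same is true for all $(V_1,\dots,V_4)$ outside a set of measure zero.
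\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:nec}.

(b) Identify each $q_i^\perp$ with $\R^2$. If $n=4$, identify $\cM$ with $\R^2$ and define $A_i$ by $A_i^\top X=T_iX_i/L_i$. Then $|A_i^\top X|=m_i(X)$ and $\cK=\{x:\sum A_ix_i=0\}$. If $n=5$, let $X$ span $\cM$, use the bases from the proof of Lemma~\ref{lem:S}, and put $A_i=m_i(X)I_2$. The first row of $\sum A_ix_i=0$ then defines $\cK$.

In both cases the strict law gives~\eqref{eq:A} for slightly narrower bands. By Lemma~\ref{lem:half}, a connected component of the open subset $\{V_i^-<|x_i|<V_i^+\text{ for all }i\}$ of $\cK$ contains two opposite points. Join them in this subset by a smooth path $x(\tau)$, $0\le\tau\le1$, that is constant near its ends. Extend it by $x(\tau+1)=-x(\tau)$. The extension is periodic with zero mean, so
\begin{equation}\label{eq:periodic}
\lambda(t)=\epsilon\int_0^{t/\epsilon}B^{-1}x(\tau)\,d\tau
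\end{equation}
is periodic and of size $O(\epsilon)$. Here $B:\R^d\to\cK$ is evaluated at $f$. The airspeeds are $|x_i|+O(\epsilon)$, and they lie in the bands for small $\epsilon$.

(c) For $n=5$, apply Lemmas~\ref{lem:S} and~\ref{lem:ci}(b). Let $n=4$. By hypothesis all $A_i$ are invertible. Fix $X^0\in\cM\setminus\{0\}$. We discard two sets of vectors $V$:
\begin{itemize}
\item those for which $(V_i^2)_i$ is a critical value of $x\mapsto(|x_i|^2)_i$ on $\cK$;
\item those for which a signed sum $\sum\pm V_im_i(X^0)$ over a nonempty set of indices vanishes.
\end{itemize}
The first set is null by Sard's theorem, and the second is a finite union of hyperplanes.

Now $\{x\in\cK:|x_i|=V_i\text{ for all }i\}=B\cS$ is a compact real-analytic surface. By Lemma~\ref{lem:half} it has a connected component $Z$ with $Z=-Z$. If $Z$ spans $\cK$, it surrounds the origin, and Lemma~\ref{lem:ci}(b) finishes the proof.

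Suppose that it does not. Then $\sum\ip{d_i}{A_ix_i}=0$ on $Z$ for some $d_1,\dots,d_4\in\R^2$ that are not all equal. The surface $Z$ is cut out of the torus $|x_i|=V_i$ transversally by $\sum A_ix_i=0$. By the Lagrange multiplier rule, for each $x\in Z$ there is $\mu\in\R^2$ such that
\[
A_i^\top(\mu-d_i)\in\R\,x_i\qquad(i=1,\dots,4).
\]

Consider first the points for which $\mu$ differs from every $d_i$. For some signs $\sigma_i$ they satisfy
\begin{equation}\label{eq:xmu}
x_i=\sigma_iV_i\frac{A_i^\top(\mu-d_i)}{|A_i^\top(\mu-d_i)|}.
\end{equation}
The equation $\sum A_ix_i=0$ then says that $\mu$ is a critical point of
\[
g_\sigma(\mu)=\textstyle\sum_i\sigma_iV_i\,|A_i^\top(\mu-d_i)| .
\]
This function is continuous on $\R^2$ and analytic on the connected set $\R^2\setminus\{d_1,\dots,d_4\}$. It is not constant. Indeed, along the line $d_1+sX^0$, the terms with $d_i=d_1$ add up to a nonzero multiple of $|s|$, while the other terms are smooth at $s=0$. The critical points of $g_\sigma$ therefore form a null set of the plane. By~\eqref{eq:xmu}, the corresponding points of $Z$ have zero area.

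At every other point of $Z$ we have $\mu=d_j$ for some $j$. Choose $i$ with $d_i\ne d_j$. Then $x_i$ is one of the two vectors of length $V_i$ parallel to $A_i^\top(d_j-d_i)$. There are finitely many such cases, so some $x_i$ is constant on a subset of $Z$ of positive area. By analyticity it is constant on $Z$. This contradicts $Z=-Z$.
\end{proof}

\section{Algorithm and Remarks}\label{sec:algo}
\subsection{Converting a multirotor plan}
The proofs of Theorems~\ref{thm:five} and~\ref{thm:six} amount to the following conceptual procedure.
\begin{enumerate}
\item Plan a short flight as if the carriers could hover. For $n=5$, keep the cables independent and impose~\eqref{eq:poly}. For $n\ge6$, add a small random constant internal force.
\item For $n=6$, insert a crossing at each zero of $\det M$.
\item Elsewhere, move $u$ within $\cS(t)$ through points that surround the origin. Choose the pauses at these points so that $\lambda$ returns near its reference value, and repeat.
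\item Integrate~\eqref{eq:ctrl} and recover the carrier paths from~\eqref{eq:kin}.
\end{enumerate}
Small errors in the control affect neither the load motion nor the airspeeds. They only change the distance from the reference.

\subsection{Remarks on the scope}
\begin{remark}[Every load motion]
Let $n\ge6$, and take any load motion on a compact interval with $w(t)\ne0$. Each $N_i$ is onto $\R^3$. By transversality, $G^\dagger w(t)+N\lambda$ is a flight for almost every constant $\lambda$. It is short for all sufficiently large $V_i$. By Theorem~\ref{thm:six}, the motion can then be tracked exactly at those constant airspeeds.
\end{remark}

\begin{remark}[Three carriers]
For three independent cables $k=3$, so some nonzero $X\in\cM$ has $X_3=0$. At exact airspeeds, Lemma~\ref{lem:nec} forces the nontrivial relation $V_1m_1(X)=V_2m_2(X)$. Such an equilibrium can therefore be held only for a null set of airspeeds. This concerns small loops, and it does not exclude large ones.
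\end{remark}

\begin{example}[Square load]
Attach four cables of equal length at $b_{1,3}=(\pm1,0,0)$ and $b_{2,4}=(0,\pm1,0)$ on a horizontal load. Tilt them by $\beta\in(0,\pi/2)$ and put $\alpha=\tan\beta$. The forces
\[
f_{1,3}=\tfrac{m_Lg}{4}(0,\pm\alpha,1),\qquad f_{2,4}=\tfrac{m_Lg}{4}(\pm\alpha,0,1)
\]
form an equilibrium. Its mobility space consists of the twists $\upsilon=(s_1,s_2,0)$, $\omega=\alpha(-s_1,s_2,0)$, so the cables are independent. We find
\begin{align*}
|X_1|^2=|X_3|^2&=s_1^2+(1+\alpha^2)s_2^2,\\
|X_2|^2=|X_4|^2&=(1+\alpha^2)s_1^2+s_2^2 .
\end{align*}
None of these vanishes for $X\ne0$, so Theorem~\ref{thm:hover}(c) applies. The strict law reads
\[
|V_1-V_3|<(V_2+V_4)\cos\beta,\quad |V_2-V_4|<(V_1+V_3)\cos\beta .
\]
\end{example}

\subsection{Fixed-wing limits from cruise to hover}
Closer shadows need tighter turns. We now show that long cables and slow changes remove this cost. The airspeed and the size of the load stay fixed, and the load may move at any speed below the airspeed.

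Let the air be still, let no aerodynamic wrench act on the load, and let $V_i=V$. A \emph{mission} is a smooth horizontal path $\bar p(s)$ with $|\bar p'|<V$, together with a smooth attitude $\bar R(s)$, on a compact interval. It may contain phases of hover and phases at speeds arbitrarily close to $V$. Fix $\ell>0$. The mission \emph{at scale} $\Lambda$ is
\[
p_L(t)=\Lambda\bar p(t/\Lambda),\quad R(t)=\bar R(t/\Lambda),\quad L_i=\Lambda\ell .
\]
Write $\bar Rb_i=(r_i,\zeta_i)$, where $r_i\in\R^2$ is the horizontal part.

\begin{theorem}\label{thm:wing}
Suppose that, throughout a mission, the points $r_i$ are distinct and surround the origin of $\R^2$. Suppose also that either $n\ge6$, or $n=5$, $\bar R$ is constant, and the $r_i$ are pairwise linearly independent. Let $\gamma,\varrho>0$. Then at every sufficiently large scale the mission has a flight with the following properties.
\begin{enumerate}
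\item Each carrier has airspeed exactly $V$, radius of curvature at least $\varrho$, and flight-path angle at most $\gamma$ in absolute value.
\item The cables stay within the angle $\gamma$ of the upward vertical and never meet one another.
\item The carriers stay at least $\varrho$ apart.
\end{enumerate}
\end{theorem}
\begin{proof}
Use the time $s=t/\Lambda$. The carrier velocities are the $s$-derivatives of
\[
p_i/\Lambda=\bar p+\Lambda^{-1}\bar Rb_i+\ell\bar Rq_i .
\]
These expressions and the wrench $w_\Lambda$ are smooth in $1/\Lambda$, also at $1/\Lambda=0$. In that limit $w_\infty$ balances the weight. Theorems~\ref{thm:five} and~\ref{thm:six} apply to the limit problem, with $\bar p$ in place of $a_i$ and $\ell$ in place of $L_i$.

\emph{The reference.} Take positive $\kappa_i,\nu_i$ with $\sum\kappa_ir_i=\sum\nu_ir_i=0$. They exist because the $r_i$ surround the origin, and a partition of unity makes them smooth in $s$. For small $\alpha>0$ consider the world-frame forces
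\begin{equation}\label{eq:splay}
(\alpha\kappa_ir_i,\ \nu_i+\alpha\kappa_i\zeta_i).
\end{equation}
Their moments are $\nu_i(r_i,0)\times e_3$, so the horizontal forces and the moments cancel. After multiplication by a common positive factor, they form a flight of the limit problem. The world-frame cable directions are $e_3+O(\alpha)$ in the $C^1$ norm, so this flight is short for small $\alpha$.

\emph{Case $n\ge6$.} Take $\kappa=\nu$. The cables then lie on rays from the point at distance $1/\alpha$ below the CoM. These rays are distinct for small $\alpha$, because the $r_i$ are distinct. Theorem~\ref{thm:six} applies.

\emph{Case $n=5$.} We choose constant $\kappa,\nu$ such that the five vectors $(\kappa_ir_i,\nu_ir_i)$ span $\R^4$. The pairs $(\kappa,\nu)$ with $\sum\kappa_ir_i=\sum\nu_ir_i=0$ form a vector space, in which the positive pairs are a nonempty open set. Spanning is the nonvanishing of a polynomial, so it suffices to find one spanning pair of arbitrary signs.

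For generic real $\sigma_i$, any four of the vectors $(\sigma_ir_i,r_i)$ are independent, since the values $0,0,1,1$ work for any given four. The linear relation $\nu$ among the five vectors then has no zero entry. With $\kappa_i=\sigma_i\nu_i$ we obtain a spanning pair.

For a positive spanning pair, the horizontal force and moment components of the five wrenches span $\R^4$. The sum of the wrenches is a nonzero vertical force. Hence the cables are independent, and $\cM$ is spanned by the rotation about the vertical through the CoM. As $\alpha\to0$ we have $\rho_i\to V$ uniformly, and the $c_i$ become proportional to $\nu_i|r_i|$. The vectors $\nu_ir_i$ are pairwise independent and add up to zero, so each is shorter than the sum of the lengths of the others. Thus~\eqref{eq:poly} holds for small $\alpha$, and Theorem~\ref{thm:five} applies. By~\eqref{eq:splay}, the cables lean outward in distinct open vertical half-planes.

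\emph{Passing to finite scale.} In both cases the reference cables extend to disjoint half-lines with distinct directions. This property survives small changes of the directions. Fix a small $\alpha$, and then a close regular shadow in the limit problem. The velocity of a carrier relative to $\bar p$ is orthogonal to its cable and has norm below $2V$. So its vertical velocity is at most $2V$ times the sine of the cable tilt. We can thus make both the tilts and the flight-path angles smaller than $\gamma/2$.

For finite $\Lambda$, add $G^\dagger(w_\Lambda-w_\infty)$ to the reference. Then $\Phi$ depends smoothly on $1/\Lambda$. By the implicit function theorem, a small change of the initial $u$ restores $\Phi=0$. Apply the same control in~\eqref{eq:ctrl}. The resulting flights have airspeed exactly $V$, and they converge to the limit flight in $C^2$, as functions of $s$, when $\Lambda\to\infty$.

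The angle bounds and the disjointness of the cables therefore persist. The carrier accelerations in the time $t$ are $O(1/\Lambda)$, and the distances between carriers grow in proportion to $\Lambda$. This gives the two bounds involving $\varrho$.
\end{proof}

In the Dubins airplane model of the planner in~\cite{source}, the tangent of the bank angle is $V/g$ times the heading rate. Theorem~\ref{thm:wing} thus shows that any speed, bank, and flight-path limits of that kind can be met on these missions, once all internal forces are allowed and the scale is large.

\section{Conclusions and Future Work}\label{sec:concl}
In the model with taut massless cables, a prescribed airspeed does not restrict six or more carriers. They can reproduce exactly the load motion of any slower finite-time flight with nonzero wrench. With fewer carriers, the twists that the cables leave free impose a polygon law. Up to cases of equality, this law decides which equilibria on four or five independent cables can be held by small loops within airspeed bands of positive width.

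The results are existence theorems. We have not estimated the scale needed in Theorem~\ref{thm:wing}, studied stability under disturbances, or carried out simulations. Cable mass, cable drag, and limits on lift and thrust are outside the model, and they matter for long cables.

Three mathematical questions remain open. The first is whether the exceptional airspeeds in Theorem~\ref{thm:hover}(c) can be removed. The second is the exact criterion for three carriers with airspeed bands. The third is which moving flights can be shadowed by four carriers, or by five when~\eqref{eq:poly} fails.

\end{document}
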